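# Any Infinite Independent Set of Currents Determines a Planar $C^{1,\alpha}$ or Cusp-Free Piecewise Analytic Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In electrical impedance tomography, each applied current reveals one column of the infinite Neumann-to-Dirichlet matrix. Which sets of columns determine an inclusion? We prove that in a simply connected planar body every infinite set does, in any basis, within each of two infinite-dimensional classes. The first consists of piecewise constant conductivities with unknown interior values and finitely many analytic interfaces meeting at nonzero angles. The second consists of $C^{1,\alpha}$ inclusions of known conductivity and arbitrary topology. In both, the background is a known constant and the interfaces stay away from the boundary. Voltages are needed on only one arc. The proof shows that two distinct conductivities in the same class respond identically to only a finite-dimensional space of currents. This is an analogue, for finite contrast, of Schiffer's theorem on impenetrable obstacles. As a consequence, harmonic features from any independent sequence of currents suffice to approximate the inverse operator on compact, uniformly elliptic subsets of either class.

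## 1 Introduction

Electrical impedance tomography (EIT) seeks the conductivity inside a body from currents and voltages on its surface. Let $\Omega\subset\mathbb R^2=\mathbb C$ be a bounded, simply connected Lipschitz domain. A real current $g\in H^{-1/2}(\partial\Omega)$ of mean zero generates a potential $u$ through

$$\nabla\cdot(\sigma\nabla u)=0\ \text{ in }\Omega,\qquad \sigma\nabla u\cdot\mathbf n=g\ \text{ on }\partial\Omega. \tag{1}$$

Here $\sigma$ is piecewise constant and equals a known constant $\sigma_0>0$ near $\partial\Omega$. The Neumann-to-Dirichlet (NtD) map is $\Lambda_\sigma g=u|_{\partial\Omega}$, normalized to have mean zero.

In a basis $\{g_l\}$, this map is an infinite matrix $\mathbf A_\sigma$, and each experiment reveals one column. Guo, Cao and Chen (2023) build a learning method on this viewpoint. They give a Transformer the harmonic extensions of a few columns and interpret its task as supplying the missing frequencies. Their approximation theorem, however, assumes that the currents are the successive eigenfunctions of the unknown operator $\Lambda_\sigma-\Lambda_{\sigma_0}$. In the limit it uses the whole matrix.

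The underlying question is how redundant $\mathbf A_\sigma$ is. For which index sets $I$ is

$$\mathcal F_I:\ \sigma\mapsto\{(g_l,\Lambda_\sigma g_l)\}_{l\in I} \tag{2}$$

injective? Uniqueness proofs for general inclusions use a complete family of currents to build singular or localized solutions. A sparse family, such as $\cos(2^k\theta)$ on the disc, need not be able to produce these.

We show that completeness is unnecessary. On the two classes defined in Section 3.1, $\mathcal F_I$ is injective whenever $I$ is infinite. For Fourier currents on the disc, this condition is also necessary.

## 2 Background, related work, and contributions

**Complete families of currents.** The full map determines piecewise analytic conductivities (Kohn and Vogelius, 1985), inclusions (Isakov, 1988), and all bounded, uniformly positive planar conductivities (Astala and Päivärinta, 2006). Hyvönen, Piiroinen and Seiskari (2012) use countable families of point measurements, from which they recover the full map by analytic continuation.

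**Few currents.** Two suitable currents determine a polygon (Seo, 1996). One suitable current gives local uniqueness for smooth simply connected planar inclusions (Alessandrini, Isakov and Powell, 1995). Failure of uniqueness forces parts of the interfaces to be analytic (Alessandrini and Isakov, 1996). Finitely many currents suffice on finite-dimensional classes (Alberti and Santacesaria, 2019; Harrach, 2019), and Jin and Kong (2026) study finite sets of Fourier modes for concentric layers.

Recently, Harrach (2026) and Alberti, Sanna and Santacesaria (2026) showed that one random current suffices on certain countable unions of finite-dimensional classes. Their key fact is that a difference of NtD maps has *infinite rank*. For our classes we prove the stronger property that it has a *finite-dimensional kernel*.

**Schiffer's theorem and interior problems.** Infinitely many incident plane waves determine a sound-soft obstacle, because Dirichlet eigenspaces are finite-dimensional (Colton and Kress, 2013, Section 5.1). For penetrable inclusions, the Dirichlet problem is replaced by an interior transmission problem. That problem is Fredholm when the contrast has one sign near the boundary (Bonnet-Ben Dhia, Chesnel and Haddar, 2011). It can lose this property when the sign changes (Bonnet-Ben Dhia and Chesnel, 2013). Two unknown interfaces produce both sign changes and cusps, and smooth ones may cross infinitely often.

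**Borrowed tools.** We use repeated reflection at analytic corners (Lehman, 1957), the Leau–Fatou coordinate (Milnor, 2006), the Mellin method of Kondratiev (1967), and an expansion argument of Hartman and Wintner (1953). The study of nearby interfaces through a Riemann–Hilbert problem goes back to the local uniqueness theory cited above.

### 2.1 Contributions

- *A Schiffer-type theorem for planar EIT.* Any infinite independent family of currents gives global uniqueness within each of our two classes. No bound on curvature or on the number of components is assumed. To our knowledge, this is the first such result for general inclusions of finite contrast.
- *Estimates at tangential contacts.* For analytic interfaces, we transport bounds along the orbits of two composed reflections. For $C^{1,\alpha}$ interfaces, we prove that the difficult contacts have finite order and then use a holomorphic multiplier.
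- *Learning from prescribed currents.* The harmonic feature map supports uniform approximation of the inverse operator on compact data sets, without eigenfunction data.

## 3 Interplay between columns and interfaces

We address two questions.

**(Q1)** Which families of currents determine the conductivity?

**(Q2)** Do the harmonic features of these currents suffice for operator learning?

### 3.1 From columns to invisible currents

An *analytic arc* is the image of $[0,1]$ under an injective map that is real-analytic near $[0,1]$ and has nonvanishing derivative. We consider two classes.

1. **The class $\mathbb A$.** The conductivity is positive, equals $\sigma_0$ near $\partial\Omega$, and is locally constant off finitely many analytic arcs in $\Omega$. The arcs meet only at endpoints, and arcs with a common endpoint leave it in different directions. Both the arcs and the interior values are unknown.
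2. **The class $\mathbb S$.** Fix a positive $\sigma_*\ne\sigma_0$. The conductivity equals $\sigma_*$ in $D$ and $\sigma_0$ outside, where $D\Subset\Omega$ is an open set of class $C^{1,\alpha}$ for some $\alpha>0$. Several components and holes are allowed.

The class $\mathbb A$ allows corners and multiple junctions. It contains every finite union of ellipses compactly contained in $\Omega$ with no two boundaries tangent. Such unions are the benchmark shapes of Guo, Cao and Chen.

Fix a nonempty open arc $\Gamma\subset\partial\Omega$. For two conductivities $\sigma_1,\sigma_2$, define the space of *invisible currents*

$$\mathcal N=\{g:\ (\Lambda_{\sigma_1}-\Lambda_{\sigma_2})g\text{ is constant on }\Gamma\}.$$

**Theorem 1.** *If $\sigma_1,\sigma_2\in\mathbb A$ are distinct, then $\dim\mathcal N<\infty$.*

**Theorem 2.** *If $\sigma_1,\sigma_2\in\mathbb S$ are distinct, then $\dim\mathcal N<\infty$.*

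The proofs are in Appendices A and B. They answer (Q1) at once.

**Corollary 3.** *Let $g_1,g_2,\dots$ be any linearly independent sequence of currents. Suppose $\sigma_1,\sigma_2$ both lie in $\mathbb A$ or both lie in $\mathbb S$. If $\Lambda_{\sigma_1}g_l=\Lambda_{\sigma_2}g_l$ on $\Gamma$ for infinitely many $l$, then $\sigma_1=\sigma_2$.*

Within either class, any infinite set of columns of $\mathbf A_\sigma$ thus determines all the others. So does any infinite set of eigenpairs of $\Lambda_\sigma-\Lambda_{\sigma_0}$ with independent eigenfunctions.

### 3.2 From invisible currents to an interior problem

Both proofs begin with the following construction. Assume $\sigma_1\neq\sigma_2$ and $\mathcal N\ne\{0\}$.

For $g\in\mathcal N$, let $u_j$ solve (1) with conductivity $\sigma_j$ and have mean zero on $\Gamma$. The difference $u_1-u_2$ is harmonic in a connected collar of $\partial\Omega$ and has zero Cauchy data on $\Gamma$. It therefore vanishes in the collar. Define $v_j$ by

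$$\nabla v_j=\sigma_j\nabla^\perp u_j,\qquad \nabla^\perp=(-\partial_y,\partial_x),$$

with $v_j=0$ at a fixed point of the collar. Put $F_j=u_j+iv_j$ and $F=(F_1,F_2)$. These maps depend linearly on $g$, and $F_1=F_2$ in the collar.

Each $F_j$ is $Q$-quasiregular, with $Q$ independent of $g$. We use the following facts (Astala, Iwaniec and Martin, 2009). Bounded families of $Q$-quasiregular maps are locally equicontinuous. Each such map is a holomorphic function of a $Q$-quasiconformal homeomorphism $\psi$ of $\mathbb C$. For any choice of origin, we may normalize $\psi$ so that

$$C^{-1}|z|^{Q}\le|\psi(z)|\le C|z|^{1/Q}\qquad(|z|\le1), \tag{3}$$

where $C$ depends only on $Q$. In particular, if $g\ne0$, then $F_j-F_j(p)$ vanishes to finite order at every $p\in\Omega$.

Consider the interior of the set where $F_1=F_2$ for every $g\in\mathcal N$. Let $G$ be its component containing the collar, and put $K=\Omega\setminus G$. Then $K$ is compact and $F_1=F_2$ on $\partial K$. Moreover:

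- **(P1)** $\sigma_1=\sigma_2$ almost everywhere in $G$. Indeed $(\sigma_1-\sigma_2)\nabla u_1=0$ there, and for $g\ne0$ the potential is nonconstant on every disc. Hence $K$ has nonempty interior.
- **(P2)** If $\sigma_1=\sigma_2$ almost everywhere on a connected open set that meets $G$, then that set lies in $G$. Indeed $F_1-F_2$ is quasiregular on it and vanishes on an open subset.

Consequently, a connected open set on which both conductivities are constant lies entirely in $G$ or entirely in $K$.

We will bound a strong norm of $F$ near $K$ by a compactly weaker one, which forces $\dim\mathcal N<\infty$. The difficulty lies at the points of $\partial K$ where interfaces meet.

### 3.3 From uniqueness to operator learning

Following Guo, Cao and Chen, let $\phi_l$ be the harmonic function with normal derivative $(\Lambda_\sigma-\Lambda_{\sigma_0})g_l$ and boundary mean zero. Let $\{z_m\}$ be dense in $\Omega$. The next statement answers (Q2).

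**Corollary 4.** *Let $\{g_l\}$ be any independent sequence of currents. Let $\mathbb D$ be a subset of $\mathbb A$ or of $\mathbb S$ that is compact in $L^2(\Omega)$ and has uniform positive upper and lower bounds. For every $\epsilon>0$ there are $L$, $M$ and a ReLU network $\mathcal T_\theta$, with values in a finite-dimensional subspace of $L^2(\Omega)$, such that*

$$\sup_{\sigma\in\mathbb D}\big\|\mathcal T_\theta\big((\phi_l(z_m))_{l\le L,\,m\le M}\big)-\sigma\big\|_{L^2(\Omega)}\le\epsilon.$$

*Proof.* For a fixed current, $\|\nabla(u_\sigma-u_{\sigma'})\|_{L^2}\le C\|(\sigma-\sigma')\nabla u_\sigma\|_{L^2}$. By dominated convergence, each feature $\sigma\mapsto\phi_l(z_m)$ is continuous on $\mathbb D$. By Corollary 3, the features separate its points.

Choose a finite orthonormal system in $L^2(\Omega)$ with projection error at most $\epsilon/2$ on $\mathbb D$. By Stone–Weierstrass, each coefficient of $\sigma$ in this system is uniformly approximated by a polynomial in finitely many features. ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). ∎

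## 4 Examples

Let $\Omega$ be the unit disc. For radial $\sigma$, the currents $\cos l\theta$ and $\sin l\theta$ are eigenfunctions of $\Lambda_\sigma$, with a common eigenvalue $\lambda_l(\sigma)$.

**Finitely many Fourier columns never suffice.** Let $I$ be finite and $m>|I|$. Take radii $0<r_1<\dots<r_m<1$ and alternate the values $\sigma_0,\sigma_*$ from the outside inward. These conductivities lie in $\mathbb A\cap\mathbb S$. The map $(r_k)\mapsto(\lambda_l)_{l\in I}$ is continuous, so it is not injective, by invariance of domain. Hence *the currents $\{\cos l\theta\}_{l\in I}$ give uniqueness in $\mathbb A$, or in $\mathbb S$, if and only if $I$ is infinite.*

**Infinitely many interfaces destroy the result.** For $k\ge1$ put $d_k=100^{-2k}$ and $l_k=100^{2k+1}$. Let $\sigma=\sigma_0$ for $r>1/2$. Let $\sigma=s_k\in[1,3]$ in the layer $d_{k+1}<\log(1/(2r))<d_k$, and $\sigma=1$ in the remaining core.

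For $u=a(r)\cos l\theta$, the admittance $y_l=\sigma ra'/(la)$ satisfies

$$\frac{dy_l}{d\log r}=l\Big(\sigma-\frac{y_l^2}{\sigma}\Big)$$

and stays in $[1,3]$ for $r\le1/2$. Integrating across the $k$th layer, and then across the thinner ones, gives

$$|y_{l_k}(1/2)-s_k|\le2e^{-l_k(d_k-d_{k+1})}+8l_kd_{k+1}<1.$$

Thus $(s_k)\mapsto(s_k+2-y_{l_k}(1/2))$ maps $[1,3]^{\mathbb N}$ to itself, continuously in the product topology. By Schauder–Tychonoff it has a fixed point, at which $y_{l_k}(1/2)=2$ for every $k$. This layered body has the same response to every $\cos l_k\theta$ as the disc of radius $1/2$ and conductivity $2$.

## 5 Conclusion

Within each of $\mathbb A$ and $\mathbb S$, any infinite set of NtD columns determines the conductivity, however sparse the set. The second example shows that this fails for general bounded conductivities.

The results have limitations. The proofs are two-dimensional and do not compare a member of $\mathbb A\setminus\mathbb S$ with a member of $\mathbb S\setminus\mathbb A$. They give no stability estimate and no rate in Corollary 4. By the first example, $\dim\mathcal N$ has no bound uniform over either class.

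## Appendix A. Proof of Theorem 1

We keep the notation of Section 3.2 and discard arcs across which the conductivity does not jump. For open $V$ with $K\subset V\Subset\Omega$, put $\|g\|_V=\sup_V|F|$. This is a norm on $\mathcal N$.

Call a function $f$, depending linearly on $g$, *controlled* on a set $E$ if for every such $V$ there is $C_V$ with

$$\sup_E|f|\le C_V\|g\|_V\qquad(g\in\mathcal N).$$

The set $E$ must be independent of both $g$ and $V$.

**Proposition A.1.** *Every $p\in\partial K$ has a neighborhood on which $F$ is controlled.*

This proves Theorem 1. Indeed, $F$ is then controlled on an open set $V_1\supset K$. Choose $K\subset V\Subset V_1$, so that $\|g\|_{V_1}\le C\|g\|_V$. By equicontinuity, the unit ball of $\|\cdot\|_{V_1}$ is totally bounded in $\|\cdot\|_V$, hence in its own norm. Thus $\mathcal N$ is finite-dimensional.

Put $p=0$ and write $z=e^\zeta$, $\zeta=t+i\theta$. "Above" refers to increasing $\theta$. A *strip over* a compact interval $J$ is a set $\{t<t_0,\ \theta\in J\}$. We may lower $t_0$ during the proof, always independently of $g$ and $V$.

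**Lemma A.2.** *Let $\kappa(z)=z+cz^{m+1}+O(z^{m+2})$ be holomorphic, with $c\ne0$ and $m\geq1$. Lift it so that $\kappa(\zeta)=\zeta+O(e^t)$. Given $\epsilon\in(0,1)$ and $t_0$, there are $t_1$ and $C$ with the following property. If $\operatorname{Re}\zeta<t_1$, then one of the two half-orbits $\zeta_n=\kappa^{\pm n}(\zeta)$ satisfies, for all $n\ge1$,*

$$\operatorname{Re}\zeta_n<\min\{t_0,\ C-m^{-1}\log n\},\qquad -2\pi\le\operatorname{Im}(\zeta_n-\zeta)\le\epsilon.$$

*Proof.* In the coordinate $w=-e^{-m\zeta}/(mc)$, the maps $\kappa^{\pm1}$ are $w\mapsto w\pm1+O(|w|^{-1/m})$. By symmetry, suppose $\arg w\in[0,\pi)$ modulo $2\pi$. Choose the plus sign if $\arg w\le\epsilon/2$, and the minus sign otherwise.

Along the chosen ray $w\pm s$, $s\geq0$, we have $|w\pm s|\ge c_\epsilon(|w|+s)$, and the argument changes by an amount in $[-\epsilon/2,\pi]$. Take $\eta$ much smaller than $\epsilon c_\epsilon$. If $|w|$ is large, induction gives $|w_n-(w\pm n)|\le\eta n$. Both conclusions follow, since $\arg w=-m\theta+\text{const}$. ∎

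*Proof of Proposition A.1.*

**Step 1: reflection.** Count an arc through $0$ as two arcs leaving $0$. By analyticity, two such arcs either coincide near $0$ or meet there only at $0$. Each lifted arc is a graph $\theta=\theta_\gamma+O(e^t)$, and we call $\theta_\gamma$ its direction. Its Schwarz reflection lifts to an antiholomorphic involution

$$R(\zeta)=\bar\zeta+2i\theta_\gamma+O(e^t),$$

which fixes the arc and exchanges its sides.

Let $d>0$ be the smallest positive gap between directions, taking the arcs of both conductivities together. By the definition of $\mathbb A$, each sector of a single $\sigma_j$ has opening at least $d$. Sectors of the joint partition may be cusps.

On a lifted sector $S$ where $\sigma_j=s$, the function $f_S=su_j+iv_j$ is holomorphic. Suppose $f_\pm=s_\pm u+iv$ on an arc, with the same $u,v$ and with $s_+\ne s_-$. Then on the arc

$$f_+=af_-+b\overline{f_-},\qquad a=\frac{s_++s_-}{2s_-},\quad b=\frac{s_+-s_-}{2s_-}. \tag{4}$$

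For adjacent sectors of $\sigma_j$, Morera's theorem shows that $a^{-1}(f_+-b\,\overline{f_-\circ R})$ continues $f_-$ across the arc.

Suppose all the functions $f_S$ have been continued through an angle $\rho\ge0$ beyond their sectors. This formula and its mirror image then continue them through $\rho+d/2$. By induction, every $f_S$ extends to a strip over any compact interval, and there

$$|f_S(\zeta)|\le C\sup_{|z|\le Ce^t}|F_j(z)|. \tag{5}$$

If $\sigma_j$ has no arc at $0$, this is immediate. Applying (5) to $F_j-F_j(0)$ shows that $f_S$ tends to a constant as $t\to-\infty$.

Write $f^*=\overline{f\circ R}$. By the identity theorem, (4) gives $f_+=af_-+bf_-^*$ and $f_+^*=bf_-+af_-^*$. Since $a>|b|>0$, we obtain the following rule.

> **Reflection rule.** Any two of $f_-,f_-^*,f_+,f_+^*$ determine the other two, linearly and with constant coefficients.

**Step 2: the two kinds of edge.** Each sector of the joint partition lies in $G$ or in $K$. Both kinds occur, by (P2) and because $0\in\partial K$. Let $T$ be a maximal run of consecutive closed lifted sectors in $K$, and let $\beta$ be the direction of its top arc. There are two possibilities.

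*(a) Only the top arc of $T$ has direction $\beta$.* Let $f_1,f_2$ be the sector functions of $\sigma_1,\sigma_2$ just below it. The conductivities there are different, by (P2). Since $F_1=F_2$ on the arc, the pair $f_1,f_2$ obeys the reflection rule.

*(b) Two arcs of $T$ have direction $\beta$.* After relabeling, the top arc $\gamma_1$ belongs to $\sigma_1$ and the lower arc $\gamma_2$ belongs to $\sigma_2$. They bound a closed cusp $Z\subset T$.

Let $f_j$ be the function of $\sigma_j$ just below $\gamma_j$, and $R_j$ the reflection in $\gamma_j$. The functions of $\sigma_j$ just above $\gamma_j$ agree on a sector of $G$, so they continue to a single function $f_e$. By (4),

$$f_j=a_jf_e+b_j\,\overline{f_e\circ R_j}.$$

Put $\mu_j=b_j/a_j\ne0$ and $\kappa=R_1\circ R_2$. Elimination gives

$$\mu_1f_e(\kappa\zeta)-\mu_2f_e(\zeta)=\overline{(f_1/a_1-f_2/a_2)(R_2\zeta)}. \tag{6}$$

The arcs are tangent and distinct, so Lemma A.2 applies to $\kappa$.

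We cannot have $T=Z$. Otherwise the sector below $\gamma_2$ lies in $G$, so $f_1=f_2$, $a_1=a_2$ and $\mu_1=\mu_2$. Then (6) gives $f_e\circ\kappa=f_e$. Following orbits to $t=-\infty$ shows that $f_e$ is constant, which is impossible for $g\ne0$.

Hence $T$ has positive opening. Its bottom edge has the same two descriptions.

**Step 3: spreading control.** Consider the finitely many sectors $S$, of either conductivity, for which $S\cap T$ has positive opening. Let $[\alpha_S,\beta_S]$ be the interval of directions of $S\cap T$. Its length is at least $d$.

Let $P(0)$ be the true statement that each of these $f_S$ is controlled on $\bar S\cap T$. For $\rho>0$, let $P(\rho)$ state that each is controlled on a strip over $[\alpha_S-\rho,\beta_S+\rho]$. We prove that $P(\rho)$ implies $P(\rho+d/3)$. By symmetry, it suffices to consider $\zeta$ above $S\cap T$ with $\theta\le\beta_S+\rho+d/3$.

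Suppose $\beta_S<\beta$. The next sector $S'$ of the same conductivity is then on our list. We control $f_{S'}(\zeta)$ and $f_S(R\zeta)$, so the reflection rule controls $f_S(\zeta)$.

Suppose $\beta_S=\beta$, so that $f_S$ is $f_1$ or $f_2$. In case (a), we control $f_1(R\zeta)$ and $f_2(R\zeta)$, and the reflection rule applies again.

In case (b), the right side of (6) is controlled on

$$E=\{\zeta\text{ above }\gamma_2:\ t<t_0,\ \theta\le\beta+\rho+2d/3\}.$$

Both $f_e$ and $f_1$ are controlled on $Z$, since $Z\subset T$. By the reflection rule, $f_e$ is also controlled on $R_1Z$.

Take $\zeta$ above $\gamma_2$ with $\theta\le\beta+\rho+d/3$ and $t<t_1$. Follow the half-orbit given by Lemma A.2, with $\epsilon\le d/3$. It can leave $E$ only across $\gamma_2$.

- A forward orbit never leaves, because $\kappa$ maps points above $\gamma_2$ to points above $\gamma_1$.
- Suppose a backward orbit leaves, and let $\zeta_n$ be its last point before it first does so. Then $R_2R_1\zeta_n$ is on or below $\gamma_2$, so $R_1\zeta_n$ is on or above $\gamma_2$. Thus $\zeta_n\in Z\cup R_1Z$, where $f_e$ is controlled.

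Now fix $V$. If the orbit does not leave, Lemma A.2 and (5) give $|f_e(\zeta_n)|\le C\|g\|_V$ after a number of steps depending on $V$ but not on $\zeta$ or $g$. We stop at that step, or earlier if the orbit leaves. A bounded number of applications of (6) then gives $|f_e(\zeta)|\le C_V\|g\|_V$.

Since $t_1$ is independent of $V$, the function $f_e$ is controlled on the required region. Finally, $f_e(\zeta)$ and $f_j(R_j\zeta)$ control $f_j(\zeta)$ above $\gamma_j$. This completes the induction.

**Step 4: conclusion.** Each conductivity now has a sector function controlled on a strip over every compact interval. The identity $f_+=af_-+bf_-^*$ passes this property to neighboring sectors. After finitely many steps, $F_1$ and $F_2$ are controlled on a full disc about $0$. ∎

## Appendix B. Proof of Theorem 2

Let $D_1,D_2$ be the inclusions, and put

$$X=\partial K\cap\partial D_1\cap\partial D_2,\qquad K_\delta=\{z\in\operatorname{int}K:\operatorname{dist}(z,X)>\delta\}.$$

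If $X$ is empty, then $K_\delta=\operatorname{int}K$. By (P1) and (P2), exactly one interface passes through each point of $\partial K\setminus X$. One side of it lies in $G$. On the other side, $\sigma_1$ and $\sigma_2$ are different constants.

Write $J(a,b)=a_xb_y-a_yb_x$. For an arbitrary pair of maps $F_j=u_j+iv_j$, put

$$\mathcal DF=(\nabla v_j-\sigma_j\nabla^\perp u_j)_{j=1,2}.$$

### B.1 Reduction to the contact points

**Lemma B.1.** *Let $T$ be open and let $\eta$ be a compactly supported Lipschitz function. Near $\operatorname{supp}\eta$, suppose $\partial T$ consists of disjoint $C^1$ arcs, each bordered in $T$ by a layer where $\sigma_1,\sigma_2$ are different constants. If $F\in H^1(T)$ and $F_1=F_2$ on these arcs, then*

$$\int_T\eta^2|\nabla F|^2\le C\int_T\eta^2|\mathcal DF|^2+C\int_T(\eta^2+|\nabla\eta|^2)|F|^2. \tag{7}$$

*Proof.* Take a Lipschitz cutoff $\chi$ that is supported in the layers and equals $1$ on the arcs. Set

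$$c_1=\frac{2\chi\sigma_1}{\sigma_1-\sigma_2},\qquad c_2=-\frac{2\chi\sigma_2}{\sigma_1-\sigma_2},$$

extended by zero. The form

$$\omega=u_1\,dv_1+u_2\,dv_2-c_1u_1\,dv_2-c_2u_2\,dv_1$$

vanishes along the arcs, since $c_1+c_2=2$ there. Hence $\int_Td(\eta^2\omega)=0$, first for smooth pairs and then by density.

We have $J(u_i,v_j)=\sigma_j\nabla u_i\cdot\nabla u_j+O(|\nabla F||\mathcal DF|)$ and $c_1\sigma_2+c_2\sigma_1=0$. So the density of $d\omega$ is

$$\sigma_1|\nabla u_1|^2+\sigma_2|\nabla u_2|^2+O\big(|\nabla F|(|\mathcal DF|+|F|)\big).$$

Also $|\nabla v_j|\le C|\nabla u_j|+|\mathcal DF|$. Young's inequality gives (7). ∎

For $g\in\mathcal N$ we have $\mathcal DF=0$, so

$$\|F\|_{H^1(K_{2\delta})}\le C_\delta\|F\|_{L^2(K_\delta)}. \tag{8}$$

**Proposition B.2.** *Every $p\in X$ is isolated in $X$. Moreover, there is $r>0$ such that, for every $\delta>0$,*

$$\|F\|_{L^2(K\cap B_r(p)\setminus B_\delta(p))}\le C_\delta\|F\|_{H^1(K_r)}\qquad(g\in\mathcal N).$$

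This proves Theorem 2. The compact set $X$ is finite, and for small fixed $r$ the proposition and (8) give

$$\|F\|_{H^1(K_{r/4})}\le C\|F\|_{L^2(K_{r/8})}\le C\|F\|_{H^1(K_r)}\le C\|F\|_{L^2(K_{r/2})}.$$

Restriction from $H^1(K_{r/4})$ to $L^2(K_{r/2})$ is compact, because $\partial K$ is $C^1$ away from $X$. The map $g\mapsto F|_{K_{r/2}}$ is injective. Hence $\dim\mathcal N<\infty$.

To prove the proposition, put $p=0$. If the interfaces are tangent at $0$, write them as $y=\varphi_j(x)$ with $\varphi_j(0)=\varphi_j'(0)=0$. Set

$$\varphi_+=\max(\varphi_1,\varphi_2),\qquad\varphi_-=\min(\varphi_1,\varphi_2),\qquad Z=\{\varphi_-<y<\varphi_+\}.$$

Since there are only two conductivity values, a tangency is of one of two types. It is *opposite* if $\sigma_1\ne\sigma_2$ above $\varphi_+$ and below $\varphi_-$. It is *aligned* if $\sigma_1=\sigma_2$ in both regions.

### B.2 Crossings and opposite tangencies

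**Straightening.** We parametrize $K$ near $0$ by one or two straight sectors. On each sector we use maps $\Psi_1,\Psi_2$ with the following properties:

- $\Psi_j(z)=z+o(|z|)$ and $D\Psi_j\to I$ at $0$;
- the maps agree on the two bounding rays and send them into $\partial K$;
- $\sigma_j\circ\Psi_j$ is a step function of the angle, and the two step functions differ near each ray.

At a transversal crossing, two opposite quadrants have $\sigma_1\ne\sigma_2$ and lie in $K$. At least one other quadrant lies in $G$. So $K$ consists locally of two opposite quadrants or of three consecutive ones. One $C^1$ diffeomorphism taking the tangent lines to the curves serves as both maps.

At an opposite tangency, the regions above $\varphi_+$ and below $\varphi_-$ lie in $K$. A component of $Z$ compactly contained in the coordinate box is enclosed by $K$, so it cannot meet the connected set $G$. After shrinking the box, $G$ therefore consists of one or two cusps with tip $0$.

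If there are two cusps, use $(x,y)\mapsto(x,y+\varphi_\pm(x))$ on the half-planes $\pm y>0$. If there is one, place it over $x>0$ and use the plane slit along the positive axis, with

$$\Psi_j(x,y)=\begin{cases}(x,\ y+\varphi_j(x)),&x\le0,\\ (x,\ y+\varphi_\pm(x)),&x>0,\ \pm y>0.\end{cases}$$

In every case, $0$ is isolated in $X$.

**A weighted estimate.** In logarithmic coordinates, a sector becomes part of a strip $\mathbb R\times(0,\Theta)$. For the step conductivities, $\mathcal D$ is equivalent to $\partial_\theta-A(\theta)\partial_t$, where $A$ is block diagonal with blocks

$$\begin{pmatrix}0&-1/\sigma_j\\ \sigma_j&0\end{pmatrix}.$$

Let $P(\tau)Y=Y'-\tau AY$ act on $Y=(Y_1,Y_2)\in H^1((0,\Theta);\mathbb C^2\times\mathbb C^2)$, with $Y_1=Y_2$ at both endpoints. Apply (7), with a fixed cutoff $\eta(t)$, to the real and imaginary parts of $e^{i\xi t}Y(\theta)$. In $L^2$ norms this gives

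$$\|Y'\|+|\xi|\|Y\|\le C(\|P(i\xi)Y\|+\|Y\|).$$

Hence, for $0<\lambda<1$ and large real $|\xi|$,

$$\|Y'\|+(1+|\xi|)\|Y\|\le C\|P(i\xi-\lambda)Y\|. \tag{9}$$

The operator $P(\tau)$ has a kernel exactly when $\det(M_1(\tau)-M_2(\tau))=0$, where $M_j$ is the transfer matrix of the $j$th block. This determinant is entire, and by (9) it is not identically zero. Choose $\lambda\in(0,1)$ so that it has no zero on $\operatorname{Re}\tau=-\lambda$. Each $P(\tau)$ is Fredholm, so by compactness (9) then holds for all real $\xi$.

By Plancherel's theorem,

$$\|e^{\lambda t}H\|+\|e^{\lambda t}\nabla H\|\le C\|e^{\lambda t}\mathcal DH\| \tag{10}$$

whenever $e^{\lambda t}H\in H^1$ on the strip and $H_1=H_2$ on its edges.

Let $\tilde F_j=F_j\circ\Psi_j$, so that $|\mathcal D\tilde F|\le o(1)|\nabla\tilde F|$ near $0$, uniformly in $g$. Take $H=\eta\tilde F$, where $\eta$ is a radial cutoff equal to $1$ on $B_r$ and supported in $B_{2r}$. This choice is admissible because $F$ is locally bounded with finite energy and $\lambda>0$. We have

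$$|\mathcal DH|\le o(1)|\nabla H|+C|\nabla\eta||\tilde F|.$$

For small $r$, the first term is absorbed in (10). Returning to the variable $z$, we obtain

$$\int_{K\cap B_{r/2}}|z|^{2\lambda-2}|F|^2\le C\|F\|_{L^2(K_{r/2})}^2.$$

This proves Proposition B.2 in these cases, with radius $r/2$.

### B.3 Aligned tangencies

Now $Z\subset K$. After a rotation, the region above $\varphi_+$ lies in $G$. Divide the conductivities and the $v_j$ by a common constant, so that $\sigma_j=1$ below $\varphi_j$ and $\sigma_j=s\ne1$ above it. Put

$$h=\varphi_1-\varphi_2,\qquad U=\{y<\varphi_-\},\qquad W=F_1-F_2.$$

Then $F_1$ and $F_2$ are holomorphic in $U$, and $W=0$ above $\varphi_+$. By (P2), $h$ does not vanish identically near $0$.

**Lemma B.3.** *Near $0$ we have $U\subset K$ and $|h(x)|\ge c|x|^N$, for some $c,N>0$.*

*Proof.* Fix one nonzero $g\in\mathcal N$ and subtract the common value $F_1(0)=F_2(0)$.

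*Step 1: a leading term.* Solutions are $C^{1,\alpha'}$ up to each side of a $C^{1,\alpha}$ interface, for some $\alpha'>0$. The corresponding norms on a ball are bounded by the supremum on a larger ball (Li and Vogelius, 2000). These estimates are uniform under dilation at small scales.

Put $\tilde F_j(x,y)=F_j(x,y+\varphi_j(x))=\tilde u+i\tilde v$. Let $f_-=\tilde u+i\tilde v$ below the real axis and $f_+=s\tilde u+i\tilde v$ above it. With the constants of (4), define

$$\Phi(z)=f_-(z)\quad(y\le0),\qquad\Phi(z)=a^{-1}\big(f_+(z)-b\,\overline{f_-(\bar z)}\big)\quad(y\ge0).$$

This function is Lipschitz, and $\sup_{B_r}|\Phi|$ is comparable to $\sup_{B_r}|\tilde F_j|$.

If $F_j=O(|z|^k)$ with $k\ge1$, the gradient estimate gives $\bar\partial\Phi=O(|z|^{k-1+\alpha})$. When $k+\alpha$ is not an integer, expanding the kernel in the Cauchy–Pompeiu formula gives

$$\Phi=\text{a holomorphic polynomial of degree less than }k+\alpha\ +\ O(|z|^{k+\alpha}).$$

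Decrease $\alpha$ to an irrational number and start from $k=1$. While the polynomial is zero, replace $k$ by $k+\alpha$. The process stops, because $F_j$ vanishes to finite order. Thus $\Phi=c_jz^{n_j}+o(|z|^{n_j})$ with $c_j\ne0$.

It follows that $r^{-n_j}\tilde F_j(rz)$ converges to a nonzero homogeneous solution $P_j$ for the flat interface. By the Hölder estimate, the convergence is in $C^1$ on each closed half-disc. Since $F_1=F_2$ above $\varphi_+$, the degrees and the limits agree. Call them $n$ and $P$.

On the real axis, $\partial_xP$ is a nonzero constant times $x^{n-1}$. Since $u_y=-v_x/\sigma$, $v_y=\sigma u_x$ and $s\ne1$,

$$\partial_yP(x,0+)-\partial_yP(x,0-)=c_0x^{n-1},\qquad c_0\in\mathbb C\setminus\{0\}.$$

Integrating $\partial_yW$ downward across $Z$ gives

$$W(x+i\varphi_-(x))=(c_0+o(1))\,x^{n-1}h(x). \tag{11}$$

In particular, $W\not\equiv0$ in $U$, so $U\subset K$.

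*Step 2: finite order of contact.* Map the lower half-plane conformally onto the part of $U$ in a small box, by a map $\phi$ with $\phi(0)=0$. The target is a Lipschitz domain, so $\phi$ is Hölder continuous near $0$, with some exponent $\beta\in(0,1]$ (Pommerenke, 1992). So is $\tilde W=c_0^{-1}W\circ\phi$.

Put $\epsilon=\beta/2$. By (11), on a small real interval $I$ about $0$, the function $\tilde W$ is a real multiple of $e^{i\vartheta}$, with $\vartheta$ measurable and $|\vartheta|\le\epsilon$. Define

$$H(z)=-\frac1\pi\int_I\frac{\vartheta(\xi)}{\xi-z}\,d\xi\qquad(\operatorname{Im}z<0).$$

Then $|\operatorname{Im}H|\le\epsilon$, the boundary values of $\operatorname{Im}H$ on $I$ are $\vartheta$, and $|H(x-iy)|\le C+\epsilon\log(1/y)$ for small $y>0$.

The values of $e^{-H}$ lie in a sector of half-angle $\epsilon<\pi/4$. After transfer to the disc, $e^{-H}$ and $\tilde We^{-H}$ therefore belong to the Hardy class $H^2$. The latter is real almost everywhere on $I$, so it extends holomorphically across $I$ by reflection. It is not identically zero. Hence, for some $m\geq1$ and small $|x|$ and $y$,

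$$|\tilde W(x-iy)|\ge c|x|^my^\epsilon.$$

Hölder continuity now gives $|\tilde W(x)|\ge c|x|^my^\epsilon-Cy^{2\epsilon}$. Taking $y^\epsilon$ to be a small multiple of $|x|^m$ yields $|\tilde W(x)|\ge c|x|^{2m}$. Finally, $|\phi(x)|\le C|x|^\beta$, and $|W|\le C|h|$ on the graph of $\varphi_-$. The lower bound for $h$ follows. ∎

Thus $0$ is isolated in $X$, and $\varsigma=\operatorname{sgn}(\sigma_2-\sigma_1)$ is constant on each of the two cusps that form $Z$. From here on, $g\in\mathcal N$ is arbitrary, and $o(1)$ denotes quantities that tend to zero with $r$, uniformly in $g$.

**Lemma B.4.** *For small fixed $r$, with $M=\|F\|_{H^1(K_{r/4})}$,*

$$\int_{Z\cap B_r}|z||\nabla F|^2\le CM^2. \tag{12}$$

*Proof.* Choose a multiplier $m$ among $\pm1$ and $\pm z$ so that $m=\varsigma|m|(1+o(1))$ on $Z\cap B_{2r}$. Put $q=|m|$ and $W=w+i\tilde w$. Let $\eta\geq0$ be a radial cutoff equal to $1$ on $B_r$ and supported in $B_{2r}$. Define

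$$E_Z=\int_Z\eta q|\nabla F|^2,\qquad E_U=\int_U\eta q|\nabla w|^2.$$

The equations give

$$J(w,\tilde w)=\sigma_1|\nabla u_1|^2+\sigma_2|\nabla u_2|^2-(\sigma_1+\sigma_2)\nabla u_1\cdot\nabla u_2,$$

$$\operatorname{Im}J(F_1,F_2)=(\sigma_2-\sigma_1)\nabla u_1\cdot\nabla u_2.$$

Both Jacobians vanish above $\varphi_+$. In $U$, we have $J(w,\tilde w)=|\nabla w|^2$ and $J(F_1,F_2)=0$. With $\nu=(1+s)/|1-s|$, the mixed terms cancel on $Z$ up to $o(1)E_Z$. So for small $r$,

$$cE_Z+E_U\le\int\eta q\,J(w,\tilde w)+\nu\operatorname{Im}\int\eta m\,J(F_1,F_2).$$

Now use $\int J(\eta qw,\tilde w)=0$ and $\int J(\eta mW,F_2)=0$. The terms containing $\nabla\eta$ are bounded by $C_rM^2$. The term $WJ(m,F_2)$ vanishes outside $Z$, since $m$ and $F_2$ are holomorphic in $U$. We obtain

$$cE_Z+E_U\le C_rM^2+C\int_Z\eta|\nabla m||W||\nabla F|+\Big|\int_U\eta\,w\,\nabla q\cdot\nabla w\Big|. \tag{13}$$

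If $m$ is constant, this proves the lemma.

Otherwise $q=\varrho:=|z|$. Each small circle about $0$ meets $Z$ in two arcs of angle $o(1)$, and $W$ vanishes at one end of each. Poincaré's inequality on these arcs gives $\int_Z\eta|W|^2/\varrho\le o(1)E_Z$. The first integral in (13) is therefore $o(1)E_Z$.

The same circle meets $U$ in an arc of angle $\pi+o(1)$. At its endpoints, $w^2\le o(1)\int_Z|w_\theta|^2d\theta$. Subtract from $w$ the affine function of $\theta$ with the same endpoint values, and apply Wirtinger's inequality. For small $r$ this gives, on each circle,

$$\int_Uw^2\,d\theta\le\frac32\int_U|w_\theta|^2\,d\theta+o(1)\int_Z|w_\theta|^2\,d\theta.$$

Consequently the last term in (13) is at most

$$\frac12\int_U\eta\varrho\Big(|w_\varrho|^2+\frac{w^2}{\varrho^2}\Big)\le\frac34E_U+o(1)E_Z.$$

Both errors are absorbed on the left of (13), which proves (12). ∎

**From the cusps to the neighborhood.** Let $\gamma$ be the middle curve $y=(\varphi_1+\varphi_2)/2$, and let $O$ be the part of $B_{r/2}$ below it. The circular part of $\partial O$ is a compact subset of $K_{r/4}$. Interior boundedness for elliptic equations gives $|F|\le CM$ there.

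The disc of radius $|h(x)|/4$ about a point of $\gamma\setminus\{0\}$ lies in $Z$, where $F$ is harmonic. By (12) and Lemma B.3, $|\nabla F|\le CM|z|^{-N-1}$ on $\gamma\cap B_{r/2}$. Integration along $\gamma$ gives

$$|F|\le CM|z|^{-N}\qquad\text{on }\partial O\setminus\{0\}.$$

Write $F_j$ as a holomorphic function of a map $\psi$ satisfying (3), and choose an integer $k\ge QN$. Then $\psi^kF_j$ is also a holomorphic function of $\psi$. It is bounded by $CM$ on $\partial O$, and hence in $O$ by the maximum principle. Therefore

$$|F_j|\le CM|z|^{-kQ}\qquad\text{in }O,$$

with constants independent of $g$.

Up to a null set, the rest of $K\cap B_{r/4}$ lies in $Z$ above $\gamma$. Integrating vertically from $\gamma$ and using (12) bounds the $L^2$ norm of $F$ on that part, outside $B_\delta$, by $C_\delta M$. This proves Proposition B.2 with radius $r/4$, and with it Theorem 2. ∎
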